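# What Mixed Data Identify in Tree-Structured Causal Models with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identifiability results for tree-structured causal models assume independent noise, which excludes hidden confounders. We drop this assumption for models with constant leaves. The noise may be arbitrarily dependent, provided its continuous part has a positive continuous density that meets mild regularity conditions. When all variables are continuous, one observational distribution determines the graph and the mechanisms up to additive constants, with no exceptional cases. On mixed data, for almost every distribution of the categorical noise, we determine exactly which direct effects on continuous variables are identifiable among models whose splits are visible in the density. If no categorical variable is a source, all of them are. For continuous data with bounded in-degree and quantitative regularity conditions, a polynomial-time method recovers a graph on $d$ nodes from $O(\Delta^{-3}\log(d/\Delta))$ samples, where $\Delta$ is a lower bound on the strength of the splits. We prove that $\Omega(\Delta^{-3}\log d)$ samples are necessary.

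## 1 Introduction

The main difficulty in drawing causal conclusions from a table of observations is that an unrecorded variable may explain any association in it. Structural Equation Models (SEMs) can determine a causal Directed Acyclic Graph (DAG), but they usually do so by assuming that the noise variables are independent [2]. This amounts to assuming that no common cause is missing.

Real tables also mix variable types. For such data, Qin et al. [1] proposed the Tree-Structured Causal Model (TSCM), whose mechanisms are decision trees. They oriented edges through an asymmetry: a continuous function on a connected set that takes only countably many values is constant. Their theory needs independent noise. Their result for two continuous variables also needs three times differentiable mechanisms, so it does not cover a regression tree with an actual split.

In this paper, we show that this asymmetry can *replace* independence. Confounding by noise with a continuous density changes the distribution gradually, while a split changes it abruptly. Each split thus acts as an experiment whose location and target are unknown. Categorical variables make such experiments hard to read, because a split changes the category of only some units, and these units are selected by the confounder. We handle this with an algebraic argument that reduces the uncountably many competing mechanisms to countably many. All of our results assume regular noise (Cond. 3.1, or Cond. 5.1 for the method). Our contributions are the following.

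1. For continuous variables, we prove that every model with constant leaves is identifiable up to additive constants, even if every pair of variables is confounded (Thm. 4.1).
2. For mixed data, constant leaves and generic categorical noise, we give a necessary and sufficient condition for a direct effect on a continuous variable to be identifiable among models with visible splits (Thm. 4.2 and Prop. 4.1). We also give conditions that determine the whole mixed graph (Cor. 4.1).
3. For continuous variables with bounded in-degree, separated splits and overlap, we give a polynomial-time method whose sample size is optimal up to a logarithmic factor in the accuracy (Thms. 5.1 and 5.2).

## 2 Related Work

Constraint-based methods such as FCI [3] allow hidden confounders, but they return an equivalence class. They orient nothing when all pairs are confounded.

SEM-based methods go further by restricting the model; see Ni [4] for a review. Dai et al. [5] characterized equivalence of linear non-Gaussian models with latent variables. Wang and Drton [6] and Ashman et al. [7] identified graphs in which no parent is confounded with its child. Li et al. [8] allowed such confounding, for jointly Gaussian noise and generic sublinear mechanisms. Xu et al. [9] used linear models and several domains. For mixed data, Yao et al. [10], Maeda et al. [11], and Mishra and Mitra [12] obtained results later than [1], in models without hidden confounders. We use one distribution, and we restrict neither the confounding graph nor the noise to a parametric family.

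The idea that a jump reveals an effect despite confounding comes from regression discontinuity designs [13]. Yu and Phillips [14] showed that an unknown threshold and its effect are identifiable without instruments in one equation with a known outcome. This is the closest precedent of Thm. 4.1. Loh [15] showed that a given independent binary instrument identifies the effect of a many-valued treatment, for generic conditional moments of the error. This is the closest precedent of Thm. 4.2. In our setting the causal order, the instruments and the exclusion restrictions are all unknown. Barin-Pacela et al. [16] used axis-aligned discontinuities of a density for a different purpose, the recovery of quantized latent factors.

## 3 Model Definition

The nodes $[d]$ are divided into a nonempty set $\mathbf C$ of continuous variables and a set $\mathbf F$ of categorical ones, with $X_i\in[T_i]$ and $T_i\ge2$ for $i\in\mathbf F$. Discrete variables of finite range are treated as categorical. A *tree* has finitely many splits, of the form $x_j\le t$ for $j\in\mathbf C$ or $x_j\in A$ for $j\in\mathbf F$.

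**Definition 3.1.** (Confounded TSCM) *A model $\mathcal M$ consists of the equations*

$$X_k:=f_k(X)+N_k\quad(k\in\mathbf C),\qquad X_i:=U_i(\ell_i(X))\quad(i\in\mathbf F).$$

*Here $f_k$ is a tree with a real constant in each leaf, $\ell_i(x)$ is the leaf of a tree that contains $x$, and $U_i$ is a random table assigning a category to each leaf. The parents of a node are the variables on which $f_k$ or $\ell_i$ depends, and they form a DAG $\mathcal G$. The* type *$U=(U_i)_{i\in\mathbf F}$ has a distribution $\pi$ on the finite set $\mathcal U$ of all tuples of tables. Given $U=u$, the vector $N=(N_k)_{k\in\mathbf C}$ has a density $q_u$.*

The tables are the response types of Balke and Pearl [17]. In the notation of [1], $U_i(j)=f_i^j(N_i)$. No independence is assumed. Throughout Sec. 4, every model satisfies the following condition.

**Condition 3.1.** *Each $q_u$ is continuous and strictly positive. Integrating out any of its coordinates gives a finite continuous function. For each $j\in\mathbf C$, $\int\sup_{n_j}q_u(n)\,dn_{-j}<\infty$.*

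Nondegenerate Gaussian densities qualify. More generally, let $H$ be a hidden variable with any distribution on any space. Suppose that $U$ and the $N_k$ are independent given $H$, and that the conditional densities of the $N_k$ are continuous, positive and uniformly bounded. Then Cond. 3.1 holds by dominated convergence. Some restriction is unavoidable, since otherwise the empty graph with $N=X_{\mathbf C}$ explains everything.

A *cut* is a pair $(j,t)$ with $j\in\mathbf C$ and $t\in\mathbb R$. A node *uses* the cut if its function $f_k$ or $\ell_i$ changes value somewhere across $x_j=t$. The used cuts divide $\mathbb R^{\mathbf C}$ into *boxes*. A *cell* is a box together with a value of $x_{\mathbf F}$.

## 4 Identifiability

**Definition 4.1.** (Equivalence) *Two models on the same variables are* equivalent *if they generate the same distribution of $X$. Their graphs, trees and noise distributions may all differ.*

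We begin with continuous variables, where we can allow much more than trees. Let the $f_k$ be Borel functions, and require that no parent can be dropped by changing $f_k$ on a null set. Call an edge $j\to k$ *smooth* if, for almost every $x_{-j}$, the function $x_j\mapsto f_k(x)$ agrees almost everywhere with a continuous function.

**Theorem 4.1.** *Let $\mathbf F=\emptyset$, and let $\mathcal M,\mathcal M'$ be equivalent models with Borel mechanisms that satisfy Cond. 3.1.*

1. *If neither has a smooth edge, then $\mathcal G$ and $\mathcal G'$ have the same ancestral relations. Along any topological order, $f_k(X)-f'_k(X)$ is almost surely a continuous function of $N_1,\dots,N_{k-1}$.*
2. *If all mechanisms take finitely many values, then $\mathcal G=\mathcal G'$, and there is a constant vector $w$ such that $f'=f+w$ almost everywhere and $N'$ is distributed as $N-w$.*

**Remark 4.1.** *Part 2 covers random forests, oblique trees and arbitrary finite measurable partitions. It needs no faithfulness or genericity, and different nodes may share a cut. The constant $w$ cancels in every equation, so interventional and counterfactual distributions are identified as well, for almost every intervention value. Part 1 allows arbitrary functions in the leaves, as long as every edge carries a jump.*

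On mixed data, a categorical variable can hide a split. Let $Z,Z'$ be standard Gaussians and $\xi$ a fair bit, all independent. Put

$$W=\xi\oplus\mathbb I(Z>0),\qquad Y=\big(W\oplus\mathbb I(Z>0)\big)+(Z'-\xi).$$

This model has a complete graph, yet $Z$, $W$ and $Y=Z'$ are independent. The next condition excludes such cancellations.

**Condition 4.1.** (Visibility) *If a continuous node uses the cut $(j,t)$, then for some value $a$ of $X_{\mathbf F}$ the density $p(x_{\mathbf C},a)$ has a jump across $x_j=t$.*

A second obstacle is that some categorical variables are out of reach of every cut.

**Definition 4.2.** (Frozen variables) *Fix a point $x$ and visit the categorical nodes in topological order. A node $i$ is* frozen at $x$ *if $\ell_i$ is constant on the points that agree with $x$ on the nodes already frozen. Let $\Phi(x)$ be the set of frozen nodes. Write $x\sim x'$ if $x'$ agrees with $x$ on $\Phi(x)$.*

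If $x\sim x'$, induction along the order gives $\Phi(x')=\Phi(x)$, so $\sim$ is an equivalence relation. It depends only on the categorical coordinates. A categorical source is always frozen. If there is no categorical source, nothing is frozen.

**Theorem 4.2.** *Fix any trees and any densities $(q_u)_{u\in\mathcal U}$ satisfying Cond. 3.1. There is a countable union $\mathcal Z$ of proper linear subspaces of $\mathbb R^{\mathcal U}$ such that the model $\mathcal M$ has the following properties whenever $\pi\notin\mathcal Z$.*

1. *$\mathcal M$ satisfies Cond. 4.1.*
2. *Every equivalent model $\mathcal M'$ satisfying Cond. 4.1 has*
$$f'_k(x)-f'_k(x')=f_k(x)-f_k(x')\qquad\text{for all }k\in\mathbf C\text{ and all }x\sim x'.$$
3. *If a categorical node $i$ uses the cut $(j,t)$, then in every equivalent model this cut is used by $i$ or by an ancestor of $i$. In particular, $j$ remains an ancestor of $i$.*

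We call $\mathcal M$ *generic* if $\pi\notin\mathcal Z$.

**Remark 4.2.** *Only the finite vector $\pi$ has to be generic. The competitor need not be generic, and its trees may have any size. The set $\mathcal Z$ is null in the simplex. It is also null among product distributions, because a nonzero linear form restricts to a nonzero polynomial in the marginals. Taking all $q_u$ equal to one product density, the theorem therefore also covers generic unconfounded models, compared against confounded competitors.*

The restriction to $x\sim x'$ is necessary, and edges between categorical nodes cannot be certified.

**Proposition 4.1.** *Let $\mathcal M$ satisfy Cond. 4.1.*

1. *Let $k\in\mathbf C$, and let $x\not\sim x'$ agree on $k$ and its descendants. As $\mathcal M'$ ranges over the equivalent models satisfying Cond. 4.1, the direct effect $f'_k(x)-f'_k(x')$ takes every real value.*
2. *Some equivalent model satisfying Cond. 4.1 has no edge between two categorical nodes.*

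Thus, in a generic model, the direct effect on $X_k$ of changing its non-descendants is identifiable among visible models *if and only if the change leaves the frozen variables as they are*. For the graph we obtain the following.

**Corollary 4.1.** *Let $\mathcal M$ be generic with no categorical source. Every equivalent model satisfying Cond. 4.1 has the same $f_k$ up to constants, and hence the same edges into continuous nodes. The whole DAG is identifiable within the class of generic models that have no categorical source, no edge between categorical nodes, and no cut shared by a categorical node and another node.*

## 5 Proposed Method

The noise density is an unknown function of $d$ variables, so one might expect the sample size to be exponential in $d$. We show that it can be logarithmic. In this section $\mathbf F=\emptyset$. Fix known constants $s,B\ge1$, $L,\kappa>0$ and $\eta\in(0,1]$, and let $\Delta\in(0,1]$.

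**Condition 5.1.**

1. *Each node has at most $s$ parents, and $|f_k|\le B$. The used cuts of each variable lie in $[-B,B]$, and distinct ones are at least $\eta$ apart. If $f_k$ uses a cut, it jumps by at least $\Delta$ somewhere across it.*
2. *$\mathbb EN_k^2\le B^2$, and the conditional density of $N_k$ given $N_{-k}$ is $L$-Lipschitz.*
3. *Every set of at most $2s$ observed variables has joint density at least $\kappa$ wherever all its coordinates lie in $[-B-1,B+1]$.*

For a bandwidth $h$, let $\Gamma=h\mathbb Z\cap[-B-1,B+1]$. A *lattice event* on a set of variables restricts each of them to an interval $(\alpha,\beta]$ with endpoints in $\Gamma\cup\{\pm\infty\}$. For $t\in\Gamma$, let $I^+=(t+h,t+2h]$ and $I^-=(t-2h,t-h]$, and define

$$D_{j,t}(W)=h^{-1}\,\mathbb E\big[W\big(\mathbb I(X_j\in I^+)-\mathbb I(X_j\in I^-)\big)\big].$$

We estimate $D_{j,t}(\mathbb I_A)$ and $D_{j,t}(X_k\mathbb I_A)$ by medians of means, for all $k\ne j$, all $t\in\Gamma$ and all lattice events $A$ on at most $3s$ variables. The estimates are written $\hat D$. For a set $R\ni j$ of nodes, $(j,t)$ is *flagged in $R$* if

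$$|\hat D_{j,t}(X_k\mathbb I_A)|>(6LB+1)h$$

for some $k\in R\setminus\{j\}$ and some lattice event $A$ on at most $s$ variables of $R\setminus\{j\}$. Put $K=\lfloor2B/\eta\rfloor+1$ and $C_1=1+B(K+1)^s+4BsKL+3LB$. The method has three phases.

**Phase 1.** *Locating the cuts.* For each $j$, collect the points $t$ such that $(j,t)$ is flagged in $[d]$. Divide them into groups at the gaps longer than $3h$. The lower median of each group is an estimated cut.

**Phase 2.** *Ordering by sink removal.* Start with $R=[d]$. Repeatedly remove a node $j$ for which no $(j,t)$ is flagged in $R$. The estimated order is the reverse of the order of removal.

**Phase 3.** *Fitting the trees.* For each $k$, consider the sets $S$ of at most $s$ predecessors of $k$. Call $S$ *feasible* if some table $g$ with entries in $[-B,B]$, indexed by the estimated cells $Q$ of the variables in $S$, satisfies

$$\Big|\hat D_{j,t}(X_k\mathbb I_A)-\sum_Qg(Q)\,\hat D_{j,t}(\mathbb I_{Q\cap A})\Big|\le C_1h.\tag{5.1}$$

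This is required for every predecessor $j$ of $k$, every estimated cut $t$ of $j$, and every lattice event $A$ on at most $2s$ predecessors of $j$. Output a smallest feasible $S$ as the parents of $k$, together with its table.

Phase 3 solves linear programs. In the spirit of g-estimation [18], it subtracts a candidate effect and tests the residual. Here the test asks for the absence of jumps.

**Theorem 5.1.** *There are constants $C_0,C$, depending only on $s,B,L,\eta,\kappa$, with the following property. Suppose that Cond. 5.1 holds, $0<\varepsilon\le\Delta$, $0<\delta\le1/2$, and the number of i.i.d. samples is*

$$m\ge C\varepsilon^{-3}\log\frac d{\varepsilon\delta}.$$

*With probability at least $1-\delta$, the method with $h=\varepsilon/C_0$ returns $\mathcal G$ exactly, locates every used cut within $\varepsilon$, and estimates the difference of each $f_k$ between any two cells within $\varepsilon$. It takes $Cm(d/\varepsilon)^{O(s)}$ arithmetic operations.*

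**Theorem 5.2.** *Let $d\ge17$, $0<\varepsilon\le\Delta\le1$ and $(s,B,L,\eta,\kappa)=(1,3,2,1,e^{-14})$. Consider procedures that succeed with probability at least $1/2$ on every model satisfying Cond. 5.1. Recovering $\mathcal G$ requires $m\ge\Delta^{-3}\log(d-1)$. Estimating all jumps with error below $\varepsilon/2$ requires $m\ge\varepsilon^{-3}\log(d-1)$, even if the graph and the cuts are known.*

## 6 Conclusion

For trees with constant leaves, a regular noise density can take the place of independent noise. It identifies continuous models completely, and on generic mixed data it identifies, among visible models, exactly the direct effects on continuous variables that leave the frozen variables unchanged. Our results are theoretical, and two questions remain open. The finite-sample guarantee covers continuous variables only. Also, Thm. 4.2 treats discrete variables as categorical, so it does not cover the lower-dimensional family in which their noise is exactly additive.

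## A Proofs

Nodes are numbered along a topological order of $\mathcal G$.

### A.1 Proof of Theorem 4.1

The map $n(x)=x-f(x)$ is a composition of shears, so it is a bijection preserving Lebesgue measure. The same holds for its first $k$ coordinates. Hence $X_{\le k}$ has density $q_{\le k}(n_{\le k}(x))$, where $q_{\le k}$ is the density of $N_{\le k}$.

A positive integrable function on $\mathbb R$ has a unique median, which depends continuously on the function in $L^1$. By Cond. 3.1 and Scheffé's lemma, $n_{<k}\mapsto q_{\le k}(n_{<k},\cdot)$ is continuous in $L^1$. Its median $\mu_k(n_{<k})$ is therefore continuous, and almost everywhere

$$\operatorname{med}(X_k\mid X_{<k}=x_{<k})=f_k(x)+\mu_k(n_{<k}(x)).\tag{A.1}$$

*Step 1: the graphs have the same sinks.* Suppose that $j$ is a sink of $\mathcal G'$ but not of $\mathcal G$, and let $k$ be its first child in $\mathcal G$. Let $z$ collect the coordinates before $k$ other than $j$. According to $\mathcal M'$,

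$$p(x)=q'\big(x_j-f'_j(x_{-j}),\,n'_{-j}(x_{-j})\big).$$

This is positive and continuous in $x_j$. By Cond. 3.1 it is dominated by an integrable function of $x_{-j}$, because $n'_{-j}$ preserves measure. Fubini's theorem and dominated convergence show that, for almost every $z$, the map

$$x_j\longmapsto\int p(z,x_j,\cdot\,,x_{>k})\,dx_{>k}$$

is continuous in $L^1$. So the left side of (A.1) has a version that is continuous in $x_j$ for almost every $z$.

No mechanism before $k$ depends on $x_j$, so $\mu_k(n_{<k}(x))$ is continuous in $x_j$ too. By (A.1) the edge $j\to k$ is smooth, a contradiction. The converse follows by symmetry.

*Step 2: part 1.* Deleting a common sink leaves two equivalent models that satisfy the same hypotheses. By induction, $\mathcal G$ and $\mathcal G'$ have the same topological orders, and therefore the same ancestral relations. Apply (A.1) to both models in a common order:

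$$n'_k(x)-n_k(x)=f_k(x)-f'_k(x)=\mu'_k(n'_{<k}(x))-\mu_k(n_{<k}(x))\quad\text{a.e.}$$

By induction on $k$, the right side equals $h_k(n_{<k}(x))$ almost everywhere, for a continuous function $h_k$.

*Step 3: part 2.* A continuous function on a Euclidean space that lies almost everywhere in a finite set is constant. If an edge $j\to k$ were smooth, $f_k$ would thus equal $\int_0^1f_k\,dx_j$ almost everywhere, and $j$ could be dropped. So part 1 applies. Each $h_k$ lies almost everywhere in a finite set, so it is constant. The claims about the graph and the noise follow. □

### A.2 Proof of Theorem 4.2

The main tool is an algebraic lemma. Let $\tau_w$ denote translation of measures or densities on $\mathbb R^{\mathbf C}$ by $w$. Let $\mathcal A$ be the commutative ring of finite real linear combinations of translations. Maps $\mathbb R\to\mathbb R$ act on vectors coordinatewise.

**Lemma A.1.**

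1. *If $\nu$ is a finite signed measure, $0\ne a\in\mathcal A$ and $a\nu=0$, then $\nu=0$.*
2. *For finite signed measures $\nu_1,\dots,\nu_n$, there is a finite set $\Lambda_0\subset\mathbb R$ with the following property. For all reals $\alpha_i$, all vectors $w_i$, and every $\mathbb Q$-linear $\varphi:\mathbb R\to\mathbb R$ that fixes $\Lambda_0$ pointwise,*
$$\sum_i\alpha_i\tau_{w_i}\nu_i=0\quad\Longrightarrow\quad\sum_i\alpha_i\tau_{\varphi(w_i)}\nu_i=0.$$

*Proof.* The Fourier transform of $a\nu$ is $\hat a\hat\nu$. Distinct characters are linearly independent, so $\hat a$ is a nonzero analytic function. The continuous function $\hat\nu$ thus vanishes on a dense set, which proves part 1. Taking $\nu=a'\delta_0$ shows that $\mathcal A$ has no zero divisors.

Renumber so that $\nu_1,\dots,\nu_r$ is a maximal $\mathcal A$-linearly independent subfamily. For each $i$, some nonzero element of $\mathcal A$ maps $\nu_i$ into the span of this subfamily. Let $b\ne0$ be the product of these elements. Then $b\nu_i=\sum_{l\le r}b_{il}\nu_l$ for some $b_{il}\in\mathcal A$. By part 1 and independence, for all $a_i\in\mathcal A$,

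$$\sum_ia_i\nu_i=0\quad\Longleftrightarrow\quad\sum_ia_ib_{il}=0\ \text{ for all }l\le r.$$

Let $\Lambda_0$ consist of the coordinates of the translations that occur in the $b_{il}$. The rule $\tau_w\mapsto\tau_{\varphi(w)}$ extends to an $\mathbb R$-algebra endomorphism of $\mathcal A$ that fixes every $b_{il}$. It therefore preserves the equations on the right. □

*Jump measures.* Consider finite linear combinations $\psi$ of functions $\mathbb I_Q\,q$, where $Q$ is a product of intervals and $q$ satisfies Cond. 3.1. Let $J_j\psi$ be the signed measure that has density $\psi(t+,\cdot)-\psi(t-,\cdot)$ on each hyperplane $x_j=t$. Only finitely many hyperplanes contribute, and the measure is finite by Cond. 3.1. If $|\mathbf C|=1$, it is a sum of point masses.

The operator $J_j$ is linear and commutes with translations. Moreover, $\psi$ has a continuous version if and only if $J_j\psi=0$ for all $j$. Indeed, on each box of a suitable grid, $\psi$ is the restriction of a continuous function, and these functions glue together exactly when they agree on shared facets.

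*Residuals.* Given $U=u$, solving the categorical equations in order gives $X_{\mathbf F}=a_u(X_{\mathbf C})$, where $a_u$ is constant on each box $Q$ of $\mathcal M$. Substituting $a_u$ into $f$ leaves an acyclic continuous model. So, given $U=u$, the density of $X_{\mathbf C}$ is $\sum_Q\psi_{u,Q}$, where

$$\psi_{u,Q}(x)=\mathbb I_Q(x)\,q_u\big(x-f(Q,a_u(Q))\big).$$

For a map $v$ from cells to $\mathbb R^{\mathbf C}$, the residual $X_{\mathbf C}-v(X)$ has conditional density

$$\rho^v_u=\sum_Q\tau_{-v(Q,a_u(Q))}\psi_{u,Q}.$$

Its unconditional density has a continuous version if and only if $\pi$ lies in the linear subspace

$$H_v=\Big\{\pi\in\mathbb R^{\mathcal U}:\ \sum_{u,Q}\pi_u\,\tau_{-v(Q,a_u(Q))}J_j\psi_{u,Q}=0\ \text{ for all }j\in\mathbf C\Big\}.$$

For each $j$, apply Lemma A.1 to the measures $J_j\psi_{u,Q}$, which do not depend on $\pi$. Let $\Lambda$ be the $\mathbb Q$-span of the resulting sets $\Lambda_0$, the values of the $f_k$, and $1$. It is countable.

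Let $\mathcal Z$ be the union of those $H_v$ that are proper subspaces and for which $v$ has all entries in $\Lambda$, together with the finitely many subspaces specified in Steps 1 and 5.

*Step 1: part 1.* Let a continuous node use $(j,t)$. Choose $a$ so that some $f_k(\cdot,a)$ changes across this cut, and take the first such $k$. Let $u$ be the *constant type* $u_i\equiv a_i$, and write $f^\pm$ for the two one-sided values of $f(\cdot,a)$ on the hyperplane.

Suppose that the density given $U=u$ has no jump there. Then $q_u(x-f^+)=q_u(x-f^-)$ almost everywhere on the hyperplane. Integrating out the continuous coordinates after $k$ gives

$$q_{u,\le k}(n_{<k},\,x_k-f_k^+)=q_{u,\le k}(n_{<k},\,x_k-f_k^-),$$

with the same $n_{<k}$ on both sides by the choice of $k$. Where $f_k^+\ne f_k^-$, this makes a positive integrable function of $x_k$ periodic, which is impossible.

The vectors $\pi$ for which $p(\cdot,a)$ has no jump across the cut therefore form a proper subspace. Include it in $\mathcal Z$.

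*Step 2: reduction to single types.* Let $\pi\notin\mathcal Z$, and let $\mathcal M'$ be as in part 2. The density $p$ jumps only across cuts used in $\mathcal M$. By Cond. 4.1, $f'$ is thus constant on the cells of $\mathcal M$. The residual $X_{\mathbf C}-f'(X)$ is distributed as $N'$, which has a continuous density. Hence $\pi\in H_{f'}$.

There is a $\mathbb Q$-linear map $\varphi:\mathbb R\to\Lambda$ that fixes $\Lambda$ and is injective on the finitely many entries of $f-f'$. To construct it, take a basis $e_1,\dots,e_n$ of the span of these entries modulo $\Lambda$, and send $e_l$ to $r_l\in\mathbb Q$. The image of each nonzero difference of entries is an affine function of $r$ that is not identically zero. Choose $r$ outside the finitely many zero sets, and extend linearly to $\mathbb R$.

Put $v=\varphi\circ f'$. Lemma A.1 gives $\pi\in H_v$. Since $v$ has entries in $\Lambda$ and $\pi\notin\mathcal Z$, we must have $H_v=\mathbb R^{\mathcal U}$. That is,

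$$\rho_u^v\text{ has a continuous version for every type }u.\tag{A.2}$$

Let $g=f-v=\varphi\circ(f-f')$. By injectivity, it suffices to show that $g$ is constant on each class of $\sim$.

*Step 3: $g$ does not depend on $x_{\mathbf C}$.* Take the constant type $u_i\equiv a_i$. Each $v_k$ depends only on parents of $k$ in $\mathcal G'$, so $x\mapsto x-v(x,a)$ is a measure-preserving bijection. Thus, almost everywhere, $\rho_u^v$ equals one of finitely many translates of $q_u$.

Its continuous version $\rho$ does so everywhere. Hence $\rho$ is positive and is bounded by the sum of these translates. This bound gives the integrability in Cond. 3.1, and the generalized dominated convergence theorem gives continuity of the marginals.

So $(f(\cdot,a),q_u)$ and $(v(\cdot,a),\rho)$ are equivalent continuous models satisfying Cond. 3.1. By Thm. 4.1, $g(\cdot,a)$ is a constant, which we write $g(a)$.

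*Step 4: $g$ does not depend on unfrozen coordinates.* Fix a class of $\sim$, with frozen set $\Phi$ and frozen values $a_\Phi$. Let $Y_r$ be the set of prefixes $(x_1,\dots,x_{r-1})$ that agree with $a_\Phi$. Call $y,y'\in Y_r$ *linked* if, for every categorical $l<r$, $\ell_l(y)=\ell_l(y')$ implies $y_l=y'_l$.

We claim that the links make $Y_r$ connected. This is trivial for $r=1$, and appending a continuous or frozen coordinate preserves it. Let $r$ be categorical and unfrozen. Then $\ell_r$ is not constant on $Y_r$, so by connectedness

$$\text{some linked }y,y'\in Y_r\text{ have }\ell_r(y)\ne\ell_r(y').\tag{A.3}$$

Each layer $Y_r\times\{b\}$ is connected, and $(y,b)$ is linked to $(y',b')$ for all $b,b'$. This proves the claim, and with it (A.3) for every unfrozen $r$.

Now let $i$ be unfrozen. Assume inductively that, on the class, $g$ does not depend on the earlier unfrozen coordinates. Fix categories $b\ne b'$ of $i$, and fix values for the later categorical nodes that agree with $a_\Phi$. Let $\gamma,\gamma'$ be the corresponding values of $g$. We must show that $\gamma=\gamma'$.

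Take $y,y'\in Y_i$ from (A.3) and define a type $u$ as follows.

- Frozen nodes and categorical nodes after $i$ have constant tables, with the fixed values.
- For unfrozen $l<i$, set $u_l(\ell_l(y))=y_l$ and $u_l(\ell_l(y'))=y'_l$. This is consistent because $y$ and $y'$ are linked. The other entries are arbitrary.
- The table $u_i$ equals $b$ at $\ell_i(y)$ and $b'$ elsewhere.

Given $U=u$, the variable $X_i$ equals $b$ on some boxes and $b'$ on the others, and both cases occur. The map $X_{\mathbf C}\mapsto N$ is a bijection that translates each box. So $\{X_i=b\}=\{N\in E\}$, where $E$ is a finite union of translated boxes, and both $E$ and its complement have positive measure.

The residual is $N+\gamma$ on $E$ and $N+\gamma'$ off $E$. Thus

$$\rho_u^v=\tau_{\gamma'}q_u+(\tau_\gamma-\tau_{\gamma'})(q_u\mathbb I_E),$$

and (A.2) gives $(\tau_\gamma-\tau_{\gamma'})J_j(q_u\mathbb I_E)=0$ for all $j$. As $q_u$ is positive and continuous, $q_u\mathbb I_E$ has no continuous version, so one of its jump measures is nonzero. Part 1 of Lemma A.1 forces $\gamma=\gamma'$. This proves part 2.

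*Step 5: part 3.* Let $i\in\mathbf F$ use $(j,t)$. By Cond. 3.1 and dominated convergence, the joint density of $(X_j,X_i)$ at $X_i=1$ has one-sided limits at $x_j=t$. Their difference is a linear form in $\pi$.

Take two cells adjacent across the cut that lie in different leaves of $\ell_i$. A leaf is a product set whose continuous factors are intervals, so the leaf of the upper cell lies in $\{x_j>t\}$. Let $u_i$ equal $1$ on this leaf and $2$ elsewhere. Give the other categorical nodes constant tables, with their values in these cells. For this type the left limit is zero and the right limit is positive. The linear form is therefore nonzero, and we include its kernel in $\mathcal Z$.

Suppose that, in an equivalent model, neither $i$ nor any ancestor of $i$ uses $(j,t)$. When $X_j$ is near $t$, the variable $X_i$ then equals a function $z(U',N'_{-j})$. Also $X_j=N'_j+w(U',N'_{-j})$ for some function $w$. Near $t$, the same density is

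$$\sum_u\pi'_u\int\mathbb I\big(z(u,n_{-j})=1\big)\,q'_u\big(x_j-w(u,n_{-j}),\,n_{-j}\big)\,dn_{-j}.$$

This is continuous in $x_j$ by dominated convergence, a contradiction. □

### A.3 Proof of Proposition 4.1

For part 1, let $\Psi$ be the set of non-descendants of $k$ in $\Phi(x)$, and put $\chi(y)=\mathbb I(y_\Psi=x_\Psi)$. Then $\chi(x)=1$ and $\chi(x')=0$.

The frozen parents of a node of $\Psi$ lie in $\Psi$. Induction along the order therefore shows that $X_\Psi=x_\Psi$ if and only if $U_i(\ell_i(x))=x_i$ for all $i\in\Psi$. So $\chi(X)$ is a function of $U$.

For $\lambda\in\mathbb R$, replace $f_k$ by $f_k+\lambda\chi$ and $N_k$ by $N_k-\lambda\chi(X)$. The graph stays acyclic and each $q_u$ is only translated. The vector $X$ and the used cuts are unchanged. The direct effect increases by $\lambda$.

For part 2, recall that $X_i=a_U(X_{\mathbf C})_i$ depends only on $U$ and on the box containing the continuous variables before $i$. Take these boxes as the leaves of a new tree for $i$. The new type is a function of $U$, so the new noise densities are finite mixtures of the $q_u$ and satisfy Cond. 3.1. The functions $f_k$ and the density $p$ are unchanged. □

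### A.4 Proof of Corollary 4.1

With no categorical source, $\sim$ has a single class, and part 2 of Thm. 4.2 gives the first claim.

Let $\mathcal M,\mathcal M'$ be equivalent members of the stated class. Both satisfy Cond. 4.1, so they have the same edges into continuous nodes. Every other edge of either graph goes from a continuous node to a categorical one, and is an ancestral relation in the other graph by part 3. The two graphs thus have the same ancestral relations.

Let $i\in\mathbf F$ use $(j,t)$ in $\mathcal M$, where no other node uses it. By part 3, the cut is used in $\mathcal M'$ by a node $i'$ that is $i$ or an ancestor of $i$. If $i'$ were continuous, it would use the cut in $\mathcal M$ as well, so it is categorical. Part 3 applied to $\mathcal M'$ shows that $i$ is $i'$ or an ancestor of $i'$. Hence $i'=i$, and $j\to i$ is an edge of $\mathcal G'$. Symmetry finishes the proof. □

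### A.5 Proof of Theorem 5.1

Put $\kappa_0=\kappa(\eta/2)^{2s}$. Take $C_0$ large enough that $h\le\eta/10$ and $\kappa_0\Delta>(12LB+2)h$.

*Basic bounds.* An $L$-Lipschitz density is at most $\sqrt L$, and $X_j$ is $N_j$ plus a function of $N_{-j}$. So for every integrable function $Z$ of $N_{-j}$ and every interval $I$,

$$|D_{j,t}(Z)|\le3Lh\,\mathbb E|Z|,\qquad\mathbb E\big[|Z|\,\mathbb I(X_j\in I)\big]\le\sqrt L\,|I|\,\mathbb E|Z|.\tag{A.4}$$

Applying the second bound to the later of two variables and then to the earlier one gives $\Pr(X_j\in I,X_l\in I')\le L|I||I'|$.

The cuts divide each axis into intervals, and each of these contains a lattice interval of length at least $\eta/2$ inside $[-B-1,B+1]$. Thus any cell of fewer than $2s$ variables other than $j$ contains a lattice event $A$ such that, for $t$ within $h$ of a cut of $j$,

$$\Pr(A,\ X_j\in I^+)\ge\kappa_0h.\tag{A.5}$$

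*Estimation.* For a variable of variance $\sigma^2$, the median of $\lceil8\log(1/\delta')\rceil\le m$ block means has error $O(\sigma\sqrt{\log(1/\delta')/m})$ with probability at least $1-\delta'$ [19]. Since $|X_k|\le B+|N_k|$, (A.4) bounds each relevant variance by $8B^2\sqrt L/h$. There are $(Bd/h)^{O(s)}$ quantities to estimate. For large $C$, a union bound makes all the errors at most $h$ with probability $1-\delta$. We work on this event.

*Flags.* Let $R\ni j$ be closed under taking ancestors. First suppose that no node of $R$ uses a cut $(j,c)$ with $|c-t|<2h$. On the event $X_j\in I^+\cup I^-$, every other variable of $R$ equals its value under the intervention $X_j:=t$, which is a function of $N_{-j}$. By (A.4), $|D_{j,t}(X_k\mathbb I_A)|\le6LBh$. So $(j,t)$ is not flagged.

Next suppose that some node of $R$ uses $(j,c)$ with $|c-t|\le h$, and let $k$ be the first such node. On some cell of its other parents, $f_k$ takes values $a^\pm$ on the two sides of the cut, with $|a^+-a^-|\ge\Delta$. Choose $A$ in this cell as in (A.5).

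No ancestor of $k$ uses the cut, so on $X_j\in I^+\cup I^-$ the indicator $\mathbb I_A$ equals an indicator $Z$ that is a function of $N_{-j}$. Therefore

$$D_{j,t}(X_k\mathbb I_A)=(a^+-a^-)\,h^{-1}\Pr(A,X_j\in I^+)+D_{j,t}\big((N_k+a^-)Z\big).$$

This has absolute value at least $\kappa_0\Delta-6LBh$, so $(j,t)$ is flagged.

*Phases 1 and 2.* For a cut $c\in(nh,(n+1)h]$, the flagged points within distance $2h$ are $nh$ and $(n+1)h$, possibly with $(n-1)h$ and $(n+2)h$. No other points are flagged, and the groups of different cuts are more than $3h$ apart. Each lower median is $nh$ or $(n+1)h$, so it is within $h$ of $c$.

In Phase 2, a node has no flag exactly when it has no child in $R$. So $R$ stays closed under ancestors, and the estimated order is topological.

*Phase 3.* Estimated cells correspond one-to-one to true cells. We may thus regard a table $g$ as a function on the true cells. Put $e=f_k-g$. The expression inside the absolute value in (5.1) differs from $D_{j,t}(e(X)\mathbb I_A)$ by three terms.

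- The estimation error is at most $(1+B(K+1)^s)h$.
- Replacing estimated cells by true cells costs at most $4BsKLh$. On $I^+\cup I^-$ the variable $X_j$ is classified correctly, and each other variable is misclassified only on $K$ intervals of length at most $h$.
- By (A.4), $|D_{j,t}(N_k\mathbb I_A)|\le3LBh$, since $A$ involves only predecessors of $j$.

These sum to $C_1h$. So the true parents and the true table are feasible, and every feasible table satisfies $|D_{j,t}(e(X)\mathbb I_A)|\le2C_1h$ for all $j,t,A$ in (5.1).

Let $S$ be feasible with table $g$. List the union of $S$ and the true parents of $k$ as $j_1,\dots,j_r$ in the estimated order, where $r\le2s$. Let $\omega_a$ be the largest absolute change of $e$ between two cells adjacent in direction $j_a$, or zero if $j_a$ has no cut.

Take a pair attaining $\omega_a$, with values $e^\pm$, and let $t$ be the estimate of the cut between them. Choose $A$ as in (A.5) inside their common cell for $j_1,\dots,j_{a-1}$. On $A\cap\{X_{j_a}\in I^\pm\}$ we have $|e(X)-e^\pm|\le K\sum_{b>a}\omega_b$. By (A.4), $D_{j_a,t}(e(X)\mathbb I_A)$ is therefore within $2\sqrt LK\sum_{b>a}\omega_b$ of

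$$(e^+-e^-)\,h^{-1}\Pr(A,X_{j_a}\in I^+)+e^-D_{j_a,t}(\mathbb I_A).$$

Using $|e^-|\le2B$, (A.4) and (A.5), we obtain

$$\kappa_0\,\omega_a\le(2C_1+6BL)h+2\sqrt LK\sum_{b>a}\omega_b.$$

Backward induction gives $\omega_a\le C_2h$ for all $a$, where $C_2$ depends only on $s,B,L,\eta,\kappa$. The oscillation of $e$ is at most $2sKC_2h$, which is below $\varepsilon$ for large $C_0$.

If $S$ omitted a parent, $e$ would have a jump of at least $\Delta\ge\varepsilon$. So every feasible set contains the true parents, and the smallest one equals them. The bound on the oscillation gives the claimed accuracy.

Finally, there are $d^{O(s)}$ linear programs, each with at most $(K+1)^s$ unknowns and $(Bd/h)^{O(s)}$ constraints. In fixed dimension, a linear program is solved in time linear in the number of its constraints [20]. □

### A.6 Proof of Theorem 5.2

Let $Z_1,\dots,Z_d$ be independent with density $e^{-|z|}/2$. Fix $\beta\in[0,1]$ and $\theta\in(0,1]$, and put $\zeta(z)=\min(\max(z,0),\theta)$. For $k=2,\dots,d$, define $\mathcal M_k$ by $X_1=N_1=Z_1$ and, for $l\ge2$,

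$$N_l=Z_l-\mathbb I(l=k)\,\zeta(Z_1),\qquad X_l=\big(\beta+\theta\,\mathbb I(l=k)\big)\,\mathbb I(X_1>0)+N_l.$$

The logarithm of the noise density is $2$-Lipschitz in each coordinate. Each conditional density is therefore at most $1$ and is $2$-Lipschitz. Also $\mathbb EN_l^2\le(\sqrt2+1)^2<9$. Given $X_1$, the other variables are independent Laplace variables shifted by at most $2$. So any one or two variables have density at least $e^{-12}/4\ge e^{-14}$ wherever their coordinates lie in $[-4,4]$. Hence Cond. 5.1 holds for $(\beta,\theta)=(0,\Delta)$ and for $(\beta,\theta)=(\Delta,\varepsilon)$.

Let $P_k$ be the distribution of $X$ under $\mathcal M_k$, and let $P_0$ be the one obtained with $\theta=0$. They differ only by a shift of $X_k$ of size at most $\theta$ on the event $0<X_1<\theta$, which has probability at most $\theta/2$. A Laplace shift of size $a$ has Kullback–Leibler divergence $a+e^{-a}-1\le a^2/2$. Thus $\mathrm{KL}(P_k\|P_0)\le\theta^3/4$.

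By Fano's inequality, finding $k$ with probability at least $1/2$ requires

$$m\theta^3/4+\log2\ge\tfrac12\log(d-1).$$

For $d\ge17$, this implies $m\ge\theta^{-3}\log(d-1)$. When $(\beta,\theta)=(0,\Delta)$, the graph reveals $k$. When $(\beta,\theta)=(\Delta,\varepsilon)$, all the models have the same graph and cut, and estimates of the jumps with error below $\varepsilon/2$ reveal $k$. □
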